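# Optimal Reweighting of Public Data for Private Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

A public dataset can be turned into private synthetic data by reweighting its records to match a private dataset. Liu, Vietri, Steinke, Ullman and Wu bounded the error of such a reweighting by a constant multiple of the best mixture error plus a privacy term of order $n^{-1/2}$. We determine the optimal guarantee under concentrated differential privacy. The best mixture error enters with coefficient one, and our upper and lower bounds on the privacy term match up to an absolute constant for all private dataset sizes, public support sizes and numbers of queries. With $m\le n\tilde\varepsilon$ public records and $k$ queries, the privacy term is $O(\sqrt{m\log 2k}/n\tilde\varepsilon)$, even if no private record appears in the public data. A polynomial-time algorithm attains this last bound.

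## 1 Introduction

Organizations that release statistics about a sensitive dataset often hold related data that is already public, such as an earlier edition of the same survey. One way to use it is to publish the public records with new weights, chosen under differential privacy so that a given set of queries is answered accurately. This avoids working with the full data domain, which is usually exponentially large.

Even without privacy, a reweighting cannot beat the *best mixture error* $f$ of the public records. Liu et al. [LVSUW21] introduced this benchmark together with the algorithm $\mathsf{PMW^{Pub}}$. For $n$ private records, $m$ public records and $k$ queries, their main theorem gives $\frac12\tilde\varepsilon^2$-concentrated differential privacy and, with probability $1-\beta$, maximum error

$$
2f+O\left(\sqrt{\frac{\log k\,\big(\sqrt{\log m}+\log(1/\beta)\big)}{N}}\right),\qquad N=n\tilde\varepsilon. \tag{1}
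$$

The privacy term in (1) is the one familiar from query release over very large domains, whereas a public support is often smaller than the private dataset. The usual small-domain methods do not apply either, because the private records lie outside that support. We ask how much error beyond $f$ privacy actually requires.

**Our Contributions.** Let $m_*=m$ if $m\le N$, and let $m_*=N\sqrt{\log(em/N)}$ otherwise.

1. We give a polynomial-time algorithm, $\mathsf{SMW^{Pub}}$, with error
$$f+O\left(\frac{\sqrt{(m_*+\log(2/\beta))\log 2k}}{N}\right).$$
This removes the factor 2 from (1). Its privacy term is never of larger order, and it is polynomially smaller when $m\le N^{1-\Omega(1)}$.

2. We refine the algorithm so that, with probability $0.9$, its error is $f+O(\mathcal R)$, where
$$\mathcal R=\min\left\{1,\ \frac dN,\ \frac{\sqrt{d\log(ek/d)}}{N}\right\},\qquad d=\min\{k,m_*\}.$$

3. We show that error $f+\Omega(\mathcal R)$ is necessary for all $n,k\ge1$, $m\ge2$ and $\tilde\varepsilon\le1$. The same rate is therefore minimax for ordinary query release over a domain of size $m$.

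For example, take $m=\sqrt N$ and $k=N^2$. Neither (1) nor the standard exponential mechanism guarantees excess error below order $N^{-1/2}$. The optimal excess error is $\Theta(N^{-3/4}\sqrt{\log N})$.

### 1.1 Related Work

The closest work is [LVSUW21], which builds on MWEM [HLM12]. Private reweighting of a fixed set of records is also studied in [BTS18, BSV21]. Among standard tools, the exponential mechanism [MT07] over all weight vectors gives error $f+O(m/N)$. A Gaussian histogram gives $O(\sqrt{m\log 2k}/N)$, but it requires the private records to lie in the public support. We do not know of an earlier bound of this order for arbitrary private data.

Our algorithm uses multiplicative weights without measurements, as Hsu et al. [HRRU14] did for linear programs with private right-hand sides. Haghtalab et al. [HRS20] observed that a bounded density ratio to the initial distribution can replace the domain size in the analysis of MWEM. They assume such a bound, while we construct one privately. Fitzsimons [Fit26] and Zou [Zou26] recently obtained the rate $n^{-1/2}$ under pure differential privacy. Zou's analysis uses a lower bound on the second derivative of a log-likelihood, and our privacy accounting uses a bound of the same kind. Gopi et al. [GLL22] prove Gaussian-type privacy for the exponential mechanism with strongly convex scores. Our scores are not strongly convex, and we use joint convexity in the output and the data instead.

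For $k$ queries over an unrestricted domain, Steinke and Ullman [SU16], Ghazi et al. [GKM21] and Dagan and Kur [DK22] reduced and then removed the union-bound loss of the Gaussian mechanism under approximate differential privacy. The case $d=k$ of our result is the counterpart of theirs. Our refinement borrows from this line of work the idea of treating progressively fewer coordinates progressively more accurately. It also uses the sparse vector idea of [DNRRV09].

For large domains and query sets, the order of the privacy term in (1) is known to be optimal at constant $\beta$ [BUV14, LT25]. Our lower bound covers all parameters by combining standard reconstruction [DN03] and packing [BS16, BBNS19] arguments.

## 2 Preliminaries

Let $\widetilde D\in\mathcal X^n$ be the private dataset. Let $\widehat{\mathcal X}\subseteq\mathcal X$ be the support of the public dataset, and let $m=|\widehat{\mathcal X}|\ge2$. Write $\Delta$ for the simplex of distributions on $\widehat{\mathcal X}$, equipped with Lebesgue measure. Inequalities between distributions are pointwise, and logarithms are natural.

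The workload $\mathcal Q$ is a list of $k$ queries $q:\mathcal X\to[0,1]$, extended to datasets and distributions by averaging. Put $K=2k$, and let $q_1,\dots,q_K$ list $q$ and $1-q$ for every $q\in\mathcal Q$. Write $\mathbf q=(q_1,\dots,q_K)$ and $b=\mathbf q(\widetilde D)$. Replacing one private record moves $b$ by at most $1/n$ in the $\ell_\infty$ norm.

**Definition 2.1 (Best mixture error [LVSUW21]).** For $\mu\in\Delta$, let
$$\mathrm{err}(\mu)=\max_{q\in\mathcal Q}|q(\mu)-q(\widetilde D)|=\max_{j\le K}\,(q_j(\mu)-b_j).$$
The best mixture error is $f=\min_{\mu\in\Delta}\mathrm{err}(\mu)$.

**Definition 2.2 (Concentrated DP [BS16]).** A mechanism $\mathcal M$ is $\rho$-CDP if $\mathrm D_\alpha(\mathcal M(D)\,\|\,\mathcal M(D'))\le\rho\alpha$ for all $\alpha>1$ and all $D,D'$ differing in one record. Here $\mathrm D_\alpha(p\|p')=\frac1{\alpha-1}\log\int p^\alpha (p')^{1-\alpha}$.

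We use the following facts from [BS16]. CDP is preserved by post-processing, and its parameters add under adaptive composition. An $\varepsilon$-DP mechanism is $\frac12\varepsilon^2$-CDP. Adding $\mathcal N(0,\sigma^2)$ to a statistic of sensitivity $1/n$ is $\frac1{2n^2\sigma^2}$-CDP. Under $\rho$-CDP, datasets differing in $g$ records give outputs with KL divergence at most $g^2\rho$.

We also need three standard analytic facts.

**Fact 2.3 (Prékopa [Pré73]).** If $U:\mathbb R^K\times\Delta\to\mathbb R$ is jointly convex, then $x\mapsto-\log\int_\Delta e^{-U(x,\nu)}d\nu$ is convex.

**Fact 2.4.** If the functions $\ell_i(s)$ are affine with slopes in $[-a,a]$, then $\log\sum_ie^{\ell_i(s)}$ has second derivative in $[0,a^2]$. Indeed, this derivative is a variance of the slopes.

**Fact 2.5 (Multiplicative weights).** Let $L>1$ and $\eta=\sqrt{8\log L/T}$. Let $A_t\propto A_{t-1}e^{-\eta q_{j_t}}$ for arbitrary indices $j_1,\dots,j_T$. Every $\mu\in\Delta$ with $\mu\le LA_0$ satisfies
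$$\frac1T\sum_{t=1}^T\big(q_{j_t}(A_{t-1})-b_{j_t}\big)\le\mathrm{err}(\mu)+\sqrt{\frac{\log L}{2T}}.$$

To see this, note that $\mathrm{KL}(\mu\|A_0)\le\log L$. By Hoeffding's lemma, step $t$ decreases this divergence by at least $\eta(q_{j_t}(A_{t-1})-q_{j_t}(\mu))-\eta^2/8$. Now sum over $t$.

## 3 Reweighting from a Sampled Prior

We first recall $\mathsf{PMW^{Pub}}$ and then describe our algorithm.

### 3.1 $\mathsf{PMW^{Pub}}$

$\mathsf{PMW^{Pub}}$ starts from the empirical distribution of the public data. In each of $T$ rounds it privately selects a badly answered query, measures it, and updates the weights. Its analysis balances an optimization error of order $\sqrt{\log m/T}$ against a selection error of order $\sqrt T\log k/N$. This balance gives the rate $N^{-1/2}$ however small $m$ is.

### 3.2 $\mathsf{SMW^{Pub}}$

Sampled-prior Multiplicative Weights spends part of the privacy budget on choosing the starting distribution.

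> **Algorithm 1: $\mathsf{SMW^{Pub}}$**
>
> **Input:** Private dataset $\widetilde D$, public support $\widehat{\mathcal X}$, queries $\mathcal Q$, parameters $\tilde\varepsilon$ and $\beta$.
>
> Let $L=\max\{1,m/N\}$. Let $T=(m_*+\log(2/\beta))/\log K$, rounded up if $L>1$. Let $\lambda=N/\sqrt{2T}$, and define
> $$\phi_b(\mu)=T\log\sum_{j=1}^Ke^{\lambda(q_j(\mu)-b_j)},\qquad U_b(\nu)=\min_{\mu\in\Delta,\ \mu\le L\nu}\phi_b(\mu).$$
> **Sample** $A_0\in\Delta$ with density proportional to $e^{-U_b}$. If $L=1$, output $A=A_0$.
>
> **For** $t=1,\dots,T$:
> - **Select** $j_t=j$ with probability proportional to $e^{\lambda(q_j(A_{t-1})-b_j)}$.
> - **Update** $A_t\propto A_{t-1}e^{-\eta q_{j_t}}$, where $\eta=\sqrt{8\log L/T}$.
>
> **Output** $A=\frac1T\sum_{t=1}^TA_{t-1}$.

Two features of the sampling step account for the improvement.

**Smooth score.** The score has sensitivity $T\lambda/n$, so the usual analysis of the exponential mechanism would require $\lambda\lesssim N/T$. We show that $\lambda\lesssim N/\sqrt T$ suffices.

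**Relaxed target.** When $m>N$, we only ask that $LA_0$ dominate some accurate reweighting. This lowers the dimension term in the sampling error from $m$ to $m/L$. It also replaces $\log m$ by $\log L$ in the regret of the updates.

## 4 Theoretical Analysis

We make no assumption on how the public and private datasets are related. The bounds are stated in terms of the following quantities.

**Definition 4.1.** With $N=n\tilde\varepsilon$, let
$$m_*=\begin{cases}m&m\le N,\\ N\sqrt{\log(em/N)}&m>N,\end{cases}\qquad d=\min\{k,m_*\},\qquad \mathcal R=\min\left\{1,\frac dN,\frac{\sqrt{d\log(ek/d)}}N\right\}.$$

For $L=\max\{1,m/N\}$ we have
$$m/L\le m_*\qquad\text{and}\qquad N\sqrt{\log L}\le m_*. \tag{2}$$

The next lemma controls the sampling step. For $L=1$ it is the usual scaling argument for convex scores (see [BST14]).

**Lemma 4.2.** *Let $\phi:\Delta\to\mathbb R$ be continuous and convex, let $L\ge1$, and let $U(\nu)=\min\{\phi(\mu):\mu\in\Delta,\ \mu\le L\nu\}$. If $\nu$ has density proportional to $e^{-U}$, then with probability at least $1-\beta$,*
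$$U(\nu)\le\min\phi+2m/L+2\log(1/\beta).$$

*Proof.* We may assume $\min\phi=\phi(\mu^*)=0$. Put $h=1/(2L)$ and $\nu'=(1-h)\nu+h\mu^*$. If $\mu\le L\nu$, then $(\mu+\mu^*)/2\le L\nu'$. Convexity therefore gives $U(\nu')\le U(\nu)/2$. The map $\nu\mapsto\nu'$ sends $\Delta$ into itself with Jacobian $(1-h)^{m-1}$, so
$$\int_\Delta e^{-U}\ge(1-h)^{m-1}\int_\Delta e^{-U/2}.$$
Hence $\mathbb E\,e^{U(\nu)/2}\le(1-h)^{-(m-1)}\le e^{m/L}$. Apply Markov's inequality. ∎

Combining the lemma with Fact 2.5 gives the guarantee for Algorithm 1.

**Theorem 4.3.** *For every private dataset, public support and workload, and all $\tilde\varepsilon>0$ and $\beta\in(0,1)$, the output of $\mathsf{SMW^{Pub}}$ satisfies, with probability at least $1-\beta$,*
$$\mathrm{err}(A)\le f+\frac{10\sqrt{(m_*+\log(2/\beta))\log 2k}}{n\tilde\varepsilon}.$$

At constant $\beta$, this has the optimal order whenever $m_*^{1.01}\le k\le e^{m_*}$. To reach the optimal rate everywhere, we must in particular replace $\log 2k$ by $\log(ek/d)$. We do so by running both stages on hidden perturbations of $b$, which gives our main result.

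**Theorem 4.4.** *For every public support, workload, $n$ and $\tilde\varepsilon>0$, there is a $\frac12\tilde\varepsilon^2$-CDP mechanism that outputs a distribution $A$ on $\widehat{\mathcal X}$ with the following guarantee. For every $\widetilde D\in\mathcal X^n$, with probability at least $0.9$,*
$$\mathrm{err}(A)\le f+C\,\mathcal R,$$
*where $C$ is an absolute constant.*

Both theorems are proved in Appendix A.

### 4.1 Privacy Analysis

Our mechanisms see the private data only through $b$, and they are defined for every $b\in\mathbb R^K$.

**Definition 4.5.** A mechanism with positive densities $p_b(\omega)$ has *curvature at most $\kappa$* if
$$s\mapsto\log p_{b+su}(\omega)+\kappa s^2/2$$
is convex for every outcome $\omega$, every $b\in\mathbb R^K$ and every $u\in[-1,1]^K$.

Log-densities add under adaptive composition, so curvature bounds add as well.

**Lemma 4.6.** *A mechanism with curvature at most $\kappa$ is $\frac{\kappa}{2n^2}$-CDP.*

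*Proof.* Write the answers on two neighboring datasets as $b$ and $b+u/n$, with $u\in[-1,1]^K$. Let $p_s$ be the density at $b+su/n$, and let $\rho=\kappa/(2n^2)$. The function $\log p_s+\rho s^2$ is convex. Comparing its values at $0<1<\alpha$ gives
$$p_1^\alpha\,p_0^{1-\alpha}\le e^{\rho\alpha(\alpha-1)}p_\alpha.$$
Since $p_\alpha$ integrates to one, $\mathrm D_\alpha(p_1\|p_0)\le\rho\alpha$. ∎

**Theorem 4.7.** *$\mathsf{SMW^{Pub}}$ is $\frac12\tilde\varepsilon^2$-CDP.*

*Proof.* The log-density of $A_0$ at $\nu$ is
$$-U_b(\nu)-\log\int_\Delta e^{-U_b}.$$
The function $U_b(\nu)$ is jointly convex in $(b,\nu)$, being a partial minimum of a jointly convex function under linear constraints. By Fact 2.3, the second term is convex in $b$.

For the first term, Fact 2.4 shows that $-\phi_{b+su}(\mu)+T\lambda^2s^2/2$ is convex in $s$ for each $\mu$. Maximizing over $\mu\le L\nu$ preserves convexity. The sampling step thus has curvature at most $T\lambda^2$.

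Given $A_0$ and the earlier selections, $A_{t-1}$ does not depend on $b$. By Fact 2.4, each selection has curvature at most $\lambda^2$. The total is at most $2T\lambda^2=N^2$, and Lemma 4.6 applies. ∎

### 4.2 Run-time

Only the sampling step needs comment. Evaluating $U_b$ is a convex program in $m$ variables. Moreover, $U_b$ is $T\lambda L$-Lipschitz in $\ell_1$, since a distribution below $L\nu$ can be brought below $L\nu'$ by moving at most $L\|\nu-\nu'\|_1$ of its mass.

For a Lipschitz convex function $U$ on a simplex, Mangoubi and Vishnoi [MV22, Theorem 2.1] sample from a density within a pointwise factor $e^{\pm\zeta}$ of the one proportional to $e^{-U}$. The number of evaluations and arithmetic operations is polynomial in the dimension, the Lipschitz constant and $\log(1/\zeta)$.

Take $\zeta=\min\{1,\tilde\varepsilon^2\}/6$. Using this sampler increases $\mathrm D_\alpha$ by at most $3\zeta$ for $\alpha\ge2$, and $\mathrm D_\alpha\le\mathrm D_2$ for smaller $\alpha$. Halving $\tilde\varepsilon$ and $\beta$ therefore restores the privacy and confidence guarantees, and changes only the constant in the privacy term of Theorem 4.3.

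## 5 Lower Bound

The rate in Theorem 4.4 cannot be improved, even when the public support is the whole domain, so that $f=0$, and the mechanism may output arbitrary answers.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For all $n,k\ge1$, $m\ge2$ and $0<\tilde\varepsilon\le1$, there is a list of $k$ counting queries on a domain of size $m$ such that no $\frac12\tilde\varepsilon^2$-CDP mechanism has maximum error below $c\mathcal R$ with probability at least $0.9$ on every dataset of size $n$.*

*Proof.* Let $\theta\le2^{-19}$ be a small constant, and put $d_0=\theta\min\{d,N^2\}$.

Suppose first that $d_0<40$. Then $\mathcal R=O(\min\{1,1/N\})$. Take a nonconstant counting query and two datasets that differ in $g=\min\{n,\lfloor1/\tilde\varepsilon\rfloor\}$ records and whose answers differ by $g/n$. The outputs have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. The error cannot be below $g/(2n)=\Omega(\min\{1,1/N\})$ with probability $0.9$ on both. From now on, assume $d_0\ge40$.

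*Datasets.* Set
$$h=\lceil(d_0/N)^2\rceil+16,\qquad M=2^h,\qquad B=\lceil d_0/h\rceil,\qquad g=\lfloor\sqrt h/(4\tilde\varepsilon)\rfloor.$$
Since $h\le\theta d_0+17\le d_0$, we have $d_0\le Bh\le2d_0$. Also $g\ge\sqrt h/(8\tilde\varepsilon)$ and $Bg\le d_0/(2\tilde\varepsilon\sqrt h)\le n$.

Next, $BM\le2^{17}d_0\,2^{(d_0/N)^2}$. If $m\le N$, this is at most $2^{18}\theta m$. If $m>N$, put $y=em/N$. Then $d_0\le\theta N\sqrt y$ and $2^{(d_0/N)^2}\le\sqrt y$, which gives at most $2^{17}e\theta m$. In both cases $BM\le m$, so we may regard $[B]\times[M]$ as part of the domain.

For $z\in[M]^B$, let $D_z$ consist of $g$ copies of each point $(i,z_i)$ and $n-Bg$ copies of a fixed point.

*Queries.* We use the standard binomial estimate that, for an absolute constant $c_1\in(0,1]$, a sum of $s$ independent signs is at least $x\in[0,s]$ with probability at least $c_1e^{-x^2/(c_1s)}$. Choose $x>0$ with
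$$x^2=c_1B\min\{B,\tfrac12\log(k/d_0)\}.$$
Let $z,z'$ differ in at least $B/2$ places. For a uniformly random counting query, $q(D_z)-q(D_{z'})$ is $g/(2n)$ times a sum of at least $B$ independent signs. It is therefore at least $xg/(2n)$ with probability at least $c_1\sqrt{d_0/k}$.

The probability that $k$ independent queries all fail to separate the pair in this way is at most $e^{-c_1\sqrt{kd_0}}\le e^{-c_1d_0/\sqrt\theta}$. There are at most $2^{4d_0}$ pairs. For small enough $\theta$, some list of $k$ queries separates all of them. Fix this list.

*Information.* A fixed answer vector has error below $xg/(4n)$ on at most $2^BM^{B/2}$ of the datasets $D_z$. This is at most a fraction $e^{-0.3Bh}$ of them. Let $z$ be uniform, and let $Y$ be the output on $D_z$. Independence of the coordinates and group privacy give
$$I(z;Y)\le\sum_iI(z_i;Y\mid z_{-i})\le Bg^2\tilde\varepsilon^2/2\le Bh/32.$$
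By Fano's inequality, the error is below $xg/(4n)$ with probability at most $(Bh/32+\log2)/(0.3Bh)<1/3$.

Finally, up to absolute constants,
$$\frac{xg}{n}\gtrsim\min\left\{\frac{B\sqrt h}N,\ \frac{\sqrt{d_0\log(k/d_0)}}N\right\}.$$
The first term is at least $d_0/(N\sqrt h)\gtrsim\min\{1,d_0/N\}\gtrsim\min\{1,d/N\}$, where we used $N\ge1$. The second is $\Omega(\sqrt{d\log(ek/d)}/N)$ if $d\le N^2$, and $\Omega(1)$ otherwise. Both are $\Omega(\mathcal R)$. ∎

## 6 Conclusion and Discussion

We have determined, up to an absolute constant, the worst-case excess error of reweighting a public dataset under concentrated differential privacy. Private records outside the public support cost nothing beyond the best mixture error itself: the excess has the same order as the error of query release on a domain of size $m$.

Several questions remain. Our optimality result is for constant failure probability, and we do not claim that the dependence on $\beta$ in Theorem 4.3 is optimal. We have analyzed the run-time only of Algorithm 1. We have also run no experiments, and a practical comparison with $\mathsf{PMW^{Pub}}$ would likely need a faster sampler.

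## A Appendix

### A.1 Proof of Theorem 4.3

Let $\Gamma=m_*+\log(2/\beta)$. For every $\mu$,
$$T\lambda\,\mathrm{err}(\mu)\le\phi_b(\mu)\le T\lambda\,\mathrm{err}(\mu)+T\log K.$$
By Lemma 4.2 and (2), with probability at least $1-\beta/2$ some distribution $\mu^\circ\le LA_0$ satisfies
$$\mathrm{err}(\mu^\circ)\le f+\frac{T\log K+2\Gamma}{\lambda T}.$$
If $L=1$, then $\mu^\circ=A_0=A$.

If $L>1$, let $Y_t=\mathrm{err}(A_{t-1})-(q_{j_t}(A_{t-1})-b_{j_t})$. Then
$$\mathbb E[e^{\lambda Y_t}\mid\text{past}]=\frac{Ke^{\lambda\,\mathrm{err}(A_{t-1})}}{\sum_je^{\lambda(q_j(A_{t-1})-b_j)}}\le K.$$
Thus $\lambda\sum_tY_t\le T\log K+\log(2/\beta)$ with probability at least $1-\beta/2$. By (2), $\sqrt{\log L/(2T)}\le m_*/(\lambda T)$. Convexity of $\mathrm{err}$ and Fact 2.5 now give
$$\mathrm{err}(A)\le\mathrm{err}(\mu^\circ)+\frac{T\log K+\Gamma}{\lambda T}.$$

In both cases, $\Gamma\le T\log K$ implies $\mathrm{err}(A)-f\le5\sqrt{2T}\log K/N$. This proves the theorem if $T\le2\Gamma/\log K$. Otherwise $T$ was rounded up from a value below one. Then $\log K>\Gamma\ge N$, and the claimed bound exceeds one. ∎

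### A.2 A Noise Distribution

In Sections A.2–A.4, fix $\lambda>0$, $L=\max\{1,m/N\}$ and an integer $T$ with $16\le T\le K$. Define
$$\Lambda=\log(10^4K/T),\qquad T_l=8^{-l}T,\qquad R_0=\Lambda,\qquad R_l=R_{l-1}+2^{-l}(\Lambda+3l).$$
Let $r\ge1$ be the largest index with $T_r\ge2$. Then $T_r<16$, $\Lambda>9$, and $\Lambda\le R_l\le2\Lambda+6$. For $l\ge1$, put
$$\delta_l=e^{-2^l(R_l-R_{l-1})}=e^{-\Lambda-3l}\le10^{-4}\,2^{-l}\,T_l/K. \tag{3}$$

Let $\sigma_l(x)=2e^{-2^lR_l}\cosh(2^lx)$. For $\xi\in\mathbb R^K$, let $S_l=\sum_j\sigma_l(\xi_j)$ and
$$W(\xi)=\frac12\|\xi\|_2^2+\sum_{l=1}^rT_l\log(1+S_l/T_l).$$

**Lemma A.1.** *For all $w$, we have $0\le w^\top(\nabla^2W)w\le\|w\|_2^2+T\|w\|_\infty^2$. If $\xi$ has density proportional to $e^{-W}$, then $\|\xi\|_\infty\le3\Lambda$ with probability at least $0.99$.*

*Proof.* The first claim follows from Fact 2.4 and $\sum_{l\ge1}4^lT_l\le T$.

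For the second, fix $j$ and write $S_l'=S_l-\sigma_l(\xi_j)$. Given the other coordinates, $\xi_j$ has density proportional to $\varphi g$, where $\varphi$ is the standard normal density and
$$g(x)=\prod_{l=1}^r\left(1+\frac{\sigma_l(x)}{T_l+S_l'}\right)^{-T_l}\le1.$$
On $[-1,1]$ we have $g\ge\exp(-\sum_l\sigma_l)\ge0.9$. Hence $\int\varphi g\ge1/2$, and the conditional density is at most $2\varphi g$. In particular,
$$\mathbb E\,\sigma_1(\xi_j)\le4e^2e^{-2R_1}\le32\delta_1.$$

Now let $2\le l\le r$. If $S'_{l-1}\le T_{l-1}$, then, since $T_{l-1}\ge2$,
$$g\le\left(1+\frac{\sigma_{l-1}}{2T_{l-1}}\right)^{-T_{l-1}}\le\left(1+\frac{\sigma_{l-1}}4\right)^{-2}\le\frac{16}{\sigma_{l-1}^2}.$$
Also $\sigma_l\le\delta_l\sigma_{l-1}^2$. Therefore
$$\mathbb E\big[\sigma_l(\xi_j)\,\mathbf 1\{S_{l-1}\le T_{l-1}\}\big]\le32\delta_l.$$

Sum over $j$ and apply Markov's inequality. The probability that $l$ is the first index with $S_l>T_l$ is at most $32K\delta_l/T_l$. By (3), these probabilities sum to less than $0.01$. If there is no such index, then $S_r<16$, and so $\|\xi\|_\infty\le R_r+2^{-r}\log16\le3\Lambda$. ∎

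### A.3 The Refined Sampling Step

We replace the score of Algorithm 1 by a closer approximation of the maximum. On $\mathcal Y=\{y\in\mathbb R_{\ge0}^K:\sum_jy_j=T\}$, let
$$H(y)=\sum_j\big((1+y_j)\log(1+y_j)-y_j\log y_j\big),\qquad V(z)=\max_{y\in\mathcal Y}\{\langle y,z\rangle+H(y)\}.$$
The function $H$ is nonnegative and strictly concave. Its maximum, attained at the uniform vector, is at most $T(2+\log(K/T))\le T\Lambda$. Hence $V$ is convex, is $T$-Lipschitz in $\ell_\infty$, and satisfies
$$T\max_jz_j\le V(z)\le T\max_jz_j+T\Lambda. \tag{4}$$

Define
$$U(x,\nu)=\min_{\mu\in\Delta,\ \mu\le L\nu}V(\lambda\mathbf q(\mu)+x).$$
The refined step draws $\xi$ as in Lemma A.1 and sets $x=\xi-\lambda b$. It then draws $A_0$ with density proportional to $e^{-U(x,\cdot)}$. Only $A_0$ is released.

**Lemma A.2.** *This step has curvature at most $4T\lambda^2$. With probability at least $0.98$,*
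$$f_0:=\min_{\mu\in\Delta,\ \mu\le LA_0}\mathrm{err}(\mu)\le f+\frac{8\Lambda+2m_*/T}{\lambda}.$$

The new score is less smooth than the old one, but at any point only about $T$ coordinates are responsible. The proof lets the hidden noise absorb the change of $b$ in those coordinates.

*Proof. Accuracy.* If $\|\xi\|_\infty\le3\Lambda$, then (4) gives
$$T(\lambda\,\mathrm{err}(\mu)-3\Lambda)\le V(\lambda\mathbf q(\mu)+x)\le T(\lambda\,\mathrm{err}(\mu)+4\Lambda).$$
Apply Lemma 4.2 conditionally on $\xi$ with $\beta=0.01$, and use (2) and $2\log100\le T\Lambda$.

*The output density.* Fix $\nu$ and write $U(x)=U(x,\nu)$. By Fact 2.3, the function $c(x)=-\log\int_\Delta e^{-U(x,\nu')}d\nu'$ is convex. The density of $A_0$ at $\nu$ is a constant multiple of $J(-\lambda b)$, where
$$J(a)=\int_{\mathbb R^K}e^{-W(x-a)-U(x)+c(x)}\,dx.$$
Both $U$ and $c$ are Lipschitz. Their difference is bounded, because $U(x,\cdot)$ varies by at most $T\lambda$ over $\Delta$. Thus $J$ is positive and continuous. It suffices to show that $\log J(a+su)+2Ts^2$ is convex in $s$ for every $u\in[-1,1]^K$.

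*The Hessian of $U$.* By the minimax theorem,
$$U(x)=\max_{y\in\mathcal Y}\{\langle y,x\rangle+H(y)+\psi(y)\},\qquad\psi(y)=\lambda\min_{\mu\in\Delta,\ \mu\le L\nu}\langle y,\mathbf q(\mu)\rangle.$$
Here $\psi$ is concave and Lipschitz. The maximizer $y(x)$ is unique, so it equals $\nabla U(x)$. Its coordinates are positive, since $H$ has infinite slope at zero. The optimality conditions at two points $x,x'$ give
$$\langle y-y',x-x'\rangle\ge\langle y-y',\nabla H(y')-\nabla H(y)\rangle. \tag{5}$$

We have $-\nabla^2H=\Sigma^{-1}$, where $\Sigma=\mathrm{diag}(y_j(1+y_j))$ has entries at most $T(1+T)$. So (5) shows that $y(x)$ is Lipschitz. At almost every $x$ it is therefore differentiable, with symmetric derivative $M=\nabla^2U(x)$. Letting $x'\to x$ in (5) gives $M\succeq M\Sigma^{-1}M$. Consequently $M_0=\Sigma^{-1/2}M\Sigma^{-1/2}$ satisfies $M_0\succeq M_0^2$, which means
$$0\preceq M_0\preceq I.$$

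*Splitting the direction.* Define a bounded Lipschitz vector field by $v_j(x)=u_j/(1+y_j(x))$. Since $|u_j-v_j|\le y_j/(1+y_j)$ and $\sum_jy_j=T$,
$$\|u-v\|_\infty\le1,\qquad\|u-v\|_2^2\le T,\qquad v^\top Mv\le v^\top\Sigma v\le T. \tag{6}$$
The Jacobian $\nabla v=-\mathrm{diag}(u_j/(1+y_j)^2)\,M$ is similar to $-\mathrm{diag}(u-v)M_0$. Hence
$$\mathrm{tr}\big((\nabla v)^2\big)\le\|\mathrm{diag}(u-v)M_0\|_F^2\le T. \tag{7}$$

*Changing variables.* For small $|s|$, the map $x\mapsto x+sv(x)$ is a bi-Lipschitz bijection of $\mathbb R^K$. Substituting it gives $J(a+su)=\int e^{\ell_s(x)}dx$, where
$$\ell_s(x)=-W(x-a+s(v-u))-U(x+sv)+c(x+sv)+\log\det(I+s\nabla v).$$
Let $\pi$ have density $e^{\ell_0}/J(a)$. It has Gaussian tails, so Jensen's inequality applies and gives
$$\log J(a+su)+\log J(a-su)-2\log J(a)\ge\mathbb E_\pi[\ell_s+\ell_{-s}-2\ell_0].$$

The contribution of $c$ to the right side is nonnegative, and we discard it. After division by $s^2$, the remaining terms are uniformly bounded, because $\nabla W$, $\nabla U$ and $v$ are Lipschitz. As $s\to0$, they converge almost everywhere to
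$$-(u-v)^\top\nabla^2W(x-a)\,(u-v)-v^\top Mv-\mathrm{tr}\big((\nabla v)^2\big).$$
By Lemma A.1, (6) and (7), this is at least $-4T$.

By dominated convergence, the lower second symmetric derivative of $\log J$ along $u$ is at least $-4T$ at every $a$. A continuous function of one variable whose lower second symmetric derivative is everywhere nonnegative is convex. Applying this to $\log J(a+su)+2Ts^2$ completes the proof. ∎

### A.4 The Refined Updates

Suppose $L>1$, and fix $A_0$. We replace the selections of Algorithm 1 by comparisons with noisy thresholds. A query keeps its threshold until that threshold is exceeded.

First release
$$\tau=f_0+\sqrt{\frac{\log L}{2T}}+\frac{5+Z}{\lambda},\qquad Z\sim\mathcal N(0,1).$$

Next draw hidden independent variables $\zeta_0,\dots,\zeta_r$, each with density $\zeta^2e^{-\zeta}/2$ on $(0,\infty)$. Let $h_l(x)=e^{2^l(x-R_l)}$. Given these variables, a *token* is generated by drawing independent $X_0,\dots,X_r$ such that each $\zeta_lh_l(X_l)$ is a standard exponential. The token's *value* is $X=\min_lX_l$, and its *level* is the minimizing index.

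Generate $2K$ tokens, independently given the $\zeta_l$, and use them in order. Give one to each $j\in[K]$. The *threshold* of $j$ is $b_j+X/\lambda$, where $X$ is the value of its current token. For $t=1,\dots,T$, do the following.

1. Scan $j=1,\dots,K$ until $q_j(A_{t-1})-\tau$ exceeds the threshold of $j$. If this never happens, output $A_{t-1}$ and stop.
2. Call the index found $j_t$. Record $j_t$, its threshold and its token's level, and give $j_t$ a fresh token.
3. Update $A_t$ as in Fact 2.5.

Let $n_l$ count the recorded tokens of level $l$. The procedure gives up and outputs $A_0$ as soon as some $n_l$ exceeds $T_l$, or once it has made $T$ records.

**Lemma A.3.** *This procedure is $\frac{7T\lambda^2}{2n^2}$-CDP. With probability at least $0.99$, its output $A$ satisfies*
$$\mathrm{err}(A)\le f_0+\sqrt{\frac{\log L}{2T}}+\frac{5\Lambda}\lambda.$$

*Proof. Privacy.* The statistic $f_0$ has sensitivity $1/n$, so releasing $\tau$ is $\frac{\lambda^2}{2n^2}$-CDP. Fix $\tau$. The list of records determines all iterates, all comparisons and the output. Whether a list is consistent with the rules does not depend on $b$.

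Fix a consistent list, and associate a number $w$ with each token issued. For a recorded token, $w$ is its recorded threshold. For any other token, $w$ is the largest value compared with its threshold, or $-\infty$ if there was none. Let $j$ denote the token's owner.

Given the $\zeta_l$, an unrecorded token contributes to the likelihood the probability that its threshold is at least $w$, namely
$$\exp\Big(-\sum_l\zeta_lh_l(\lambda(w-b_j))\Big).$$
A recorded token of level $l$ contributes the same expression times $\lambda2^l\zeta_lh_l(\lambda(w-b_j))$. Integrating out the $\zeta_l$, the log-density of the list is an affine function of $b$ minus
$$\sum_{l=0}^r(n_l+3)\log\Big(1+\sum_{\text{tokens}}h_l(\lambda(w-b_j))\Big).$$
The stopping rule ensures $n_l+3\le T_l+4\le3T_l$. By Fact 2.4, the curvature is at most $3\lambda^2\sum_{l\ge0}4^lT_l\le6T\lambda^2$. Lemma 4.6 and composition give the privacy claim.

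*Accuracy.* We use $\mathbb E\zeta_l=3$, $\mathbb E\zeta_l^{-2}=1/2$ and $h_l=\delta_lh_{l-1}^2$. The following three estimates concern all $2K$ tokens, so they are unaffected by how the tokens are assigned.

(i) A token has level $l\ge1$ with probability at most
$$\Pr[X_l<X_{l-1}]\le\mathbb E[\zeta_lh_l(X_{l-1})]=3\delta_l.$$
By Markov's inequality and (3), the probability that some level $l\ge1$ has more than $T_l$ tokens is at most $6\cdot10^{-4}$.

(ii) Since $R_r\le3\Lambda$,
$$\Pr[X>4\Lambda]\le(1+h_r(4\Lambda))^{-3}\le e^{-3\cdot2^r\Lambda}\le\delta_r.$$
By (3), the probability that some value exceeds $4\Lambda$ is at most $16\cdot10^{-4}$.

(iii) For $x\ge0$,
$$\Pr[X\le-x]\le3\sum_lh_l(-x)\le4e^{-x-\Lambda}.$$
The negative parts of the values thus have expected sum at most $8Ke^{-\Lambda}$. Their sum exceeds $T$ with probability at most $8\cdot10^{-4}$.

With probability at least $0.99$, none of these three bad events occurs and $|Z|\le3$. Assume this. By (i), and since $n_0\le T$, no $n_l$ exceeds $T_l$. If the procedure made $T$ records, then (iii) would give
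$$\frac1T\sum_t\big(q_{j_t}(A_{t-1})-b_{j_t}\big)\ge\tau-\frac1\lambda>f_0+\sqrt{\frac{\log L}{2T}},$$
contradicting Fact 2.5. So the procedure stops in step 1. By (ii), its output has error at most $\tau+4\Lambda/\lambda$. Since $5+Z\le8<\Lambda$, the claim follows. ∎

### A.5 Proof of Theorem 4.4

Every distribution has error at most one, which accounts for the first term in $\mathcal R$. Put $\Lambda_0=\log(ek/d)\ge1$. There are three cases.

**Case 1: $k\le m_*$.** Here $\mathcal R=\min\{1,\sqrt k/N\}$. List each query eight times, so that $K=16k$, and take $T=K$ in Lemma A.1. Release $\hat b=b+\xi/\lambda$ with $\lambda=N/\sqrt{2K}$. By that lemma, the curvature is at most $2K\lambda^2=N^2$, so Lemma 4.6 gives privacy. Output a distribution minimizing $\max_j(q_j(\mu)-\hat b_j)$. Its error is at most $f+2\|\xi\|_\infty/\lambda$, which is $f+O(\sqrt k/N)$ with probability at least $0.99$.

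**Case 2: $d=m_*<k$ and $d<16\Lambda_0$.** Here $\mathcal R\ge\frac14\min\{1,d/N\}$. If $m>N$, then $d\ge N$ and any fixed output suffices. Otherwise $d=m$. Sample $A$ with density proportional to $e^{-N\,\mathrm{err}(A)/2}$. This is the $\tilde\varepsilon$-DP exponential mechanism, so it is $\frac12\tilde\varepsilon^2$-CDP. Lemma 4.2 with $L=1$ gives error $f+O(m/N)$ with probability at least $0.9$.

**Case 3: $d=m_*<k$ and $d\ge16\Lambda_0$.** Here $\mathcal R=\min\{1,\sqrt{d\Lambda_0}/N\}$. Set
$$T=\lceil d/\Lambda_0\rceil,\qquad\lambda=N/\sqrt{11T}.$$
Then $16\le T\le K$ and $\Lambda\le\log(2\cdot10^4k\Lambda_0/d)=O(\Lambda_0)$.

Run the sampling step of Section A.3. If $L=1$, output $A_0$, whose error is $f_0$. Otherwise continue with the updates of Section A.4. By Lemmas 4.6, A.2 and A.3, the total privacy parameter is at most $11T\lambda^2/(2n^2)=\tilde\varepsilon^2/2$. With probability at least $0.97$, the last two lemmas and (2) give
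$$\mathrm{err}(A)-f\le\frac{13\Lambda+2d/T}{\lambda}+\sqrt{\frac{\log L}{2T}}=O\left(\frac{\Lambda_0\sqrt T+d/\sqrt T}{N}\right)=O\left(\frac{\sqrt{d\Lambda_0}}N\right).\qquad∎$$
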